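# A Short Proof of Completeness for z-Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bareinboim and Pearl asked when the effect of $X$ on $Y$ is determined by observations together with experiments on a set $Z$. They answered with a graphical criterion, a complete algorithm, and a completeness theorem for the do-calculus. We give a short, self-contained solution of this problem. Its hard direction follows from one identity, in which two perturbations of an unconfounded model cancel in every available experiment but not under $do(x)$. The resulting models are binary and strictly positive, and no case analysis is needed. A four-node example shows that the published graphical criterion is not necessary as printed, so we prove it in corrected form. The completeness of the algorithm and of the do-calculus are proved at full strength. Inclusion–exclusion extends the argument to arbitrary families of experiments.

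## 1 Introduction

A theory of causal identification has two tasks. It must supply a formula when the data determine an effect, and it must exhibit two indistinguishable models when they do not. The second task is usually the harder one.

For observational data, the do-calculus [Pearl, 1995] and the C-component factorization [Tian and Pearl, 2002] supply the formulas, and they were proved complete in [Huang and Valtorta, 2006; Shpitser and Pearl, 2006]. The *z-identifiability* problem (*zID*) also allows experiments on all subsets of a set $Z$. It was introduced in [Bareinboim and Pearl, 2012], cited below as [BP]. Theorem 6 and Corollary 3 of [BP] state that an algorithm $\mathbf{ID^z}$ and the do-calculus are complete for this problem. Its Theorem 3 states that, for disjoint $X,Y,Z$, the effect $P_x(y)$ is *zID* exactly when the following holds (the choice $Z'=\emptyset$ covers ordinary identifiability):

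> $(\ast)$ For some $Z'\subseteq Z$, every directed path from $Z'$ to $Y$ meets $X$, and $P_x(y)$ is identifiable in $G_{\overline{Z'}}$.

The necessity of $(\ast)$ is false. In the diagram of Fig. 1(a), Rules 2 and 3 of the do-calculus, followed by adjustment for $W$ under $do(z)$, give

$$P_x(y)=\sum_z P(z)\,P_{x,z}(y)=\sum_z P(z)\sum_w P_z(w)\,P_z(y\mid x,w).$$

So the effect is *zID*. It is not identifiable from $P$ alone, as we show in Section 3, and the arrow $Z\to Y$ excludes $Z'=\{Z\}$. The formula takes one factor from the observations and another from the experiment. A correct criterion must let the experiment depend on the factor, as $\mathbf{ID^z}$ itself does.

| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $W\to X\to Y\leftarrow Z$ | $X\leftrightarrow Z\leftrightarrow W\leftrightarrow Y$ |
| (b) | $X_1\to Z\to Y\leftarrow X_2$ | $Y\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow Z$ |

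Figure 1: Two diagrams in which $P_x(y)$ is *zID* although $(\ast)$ fails. In (b), $X=\{X_1,X_2\}$.

We have not seen this counterexample recorded, but the factor-by-factor criterion is known. It is used in [Lee and Honavar, 2013], and it is a special case of the *general identifiability* theorem, which has two proofs that we know of. Lee, Correa, and Bareinboim [2019] build parity models on structures called thickets and hedgelets, and enforce positivity in a later erratum. Kivva, Mokhtarian, Etesami, and Kiyavash [2022] obtain positive models from a system of linear equations, treat a second case through an enlarged graph, and pass from one factor to $P_x(y)$ in a separate step.

Our proof replaces these constructions with a single explicit formula, Eq. (5) below, for the difference between two models under *every* intervention. It borrows two ideas. The use of parities along a spanning tree and along paths to $Y$ comes from [Shpitser and Pearl, 2006]. Perturbations supported on bidirected-connected sets were used by Evans [2018] to find the tangent space of a latent variable model; our Lemma 2 is an exact, interventional version of that device.

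The contributions are the following:

- We give a short proof of the corrected graphical criterion, using positive binary models, and determine what $(\ast)$ actually tests.
- We deduce the completeness of $\mathbf{ID^z}$ and of the do-calculus.
- We obtain the general identifiability theorem from the same identity.

The only outside result used is the soundness of the do-calculus.

## 2 Notation and Definitions

A causal diagram $G$ has directed and bidirected edges and no directed cycle. We number its nodes $V=\{1,\dots,n\}$ so that arrows go from smaller to larger numbers. Each node carries a variable with finitely many values, at least two. We write $v$ for an assignment to all variables, $v_A$ for its restriction to $A$, and $pa_i$ for its restriction to the parents of $i$. A node is its own ancestor but not its own parent. For any family $(f_i)$ we abbreviate

$$f^A=\prod_{i\in A}f_i .$$

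The subgraph induced on $A$ is $G_A$. The graph $G_{\overline T\underline W}$ lacks the edges with an arrowhead in $T$, bidirected ones included, and the arrows leaving $W$. A set $A$ is *connected* if the **bidirected** edges of $G_A$ connect it. The maximal connected subsets of $A$ are its *C-components*, and $\mathcal C(A)$ is the set of these.

Models are structural causal models compatible with $G$ [Pearl, 2000]. As in [BP], a mechanism may ignore some of its arguments. To construct a model it suffices to put independent latent variables $U$ on the bidirected edges and to specify kernels $P(v_i\mid pa_i,u)$, each reading only the latent variables at $i$. For $A\subseteq V$, put

$$Q[A](v)=P\big(v_A\mid do(v_{V\setminus A})\big)=\mathbb E\prod_{i\in A}P(v_i\mid pa_i,U). \tag{1}$$

A model is *positive* if $P(v)>0$ for all $v$. In that case $Q[A]\ge P>0$ for all $A$.

**Definition 1** (z-identifiability). *Let $X,Y$ be disjoint and let $Z\subseteq V$. The effect $P_x(y)$ is zID if any two positive models that agree on $Q[V\setminus Z']$ for all $Z'\subseteq Z$ agree on $P_x(y)$ for all $x,y$. It is identifiable if this holds with $Z=\emptyset$.*

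Positivity is implicit in [BP] and is part of the standard definition [Pearl, 2000]. Without it, even the effect in $X\to Y$ is not identifiable. Our counterexamples of course remain counterexamples if non-positive models are admitted.

We use two rules of the do-calculus [Pearl, 1995], the second in a special case. For disjoint sets $B,T,W,R$, with $\perp$ denoting d-separation:

- **Rule 2.** $P_{t,w}(b\mid r)=P_t(b\mid w,r)$ if $B\perp W\mid T\cup R$ in $G_{\overline T\underline W}$.
- **Rule 3.** $P_{t,w}(b)=P_t(b)$ if $B\perp W\mid T$ in $G_{\overline{T\cup W}}$.

The next identities are due to Tian and Pearl [2002]. We include a derivation from the two rules. Write $A_{\le i}$ and $A_{<i}$ for the initial segments of $A$.

**Lemma 1.** *Let $B\subseteq A$. In positive models, the following are derivable in the do-calculus.*

*(a) If no arrow goes from $A\setminus B$ to $B$, then $Q[B]=\sum_{v_{A\setminus B}}Q[A]$. In particular, each $Q[A_{\le i}]$ is a marginal of $Q[A]$.*

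*(b) If $B\in\mathcal C(A)$, then $Q[B]=\prod_{i\in B}Q[A_{\le i}]/Q[A_{<i}]$. Hence $Q[A]=\prod_{B\in\mathcal C(A)}Q[B]$.*

*Proof.* (a) Apply Rule 3 with $T=V\setminus A$ and $W=A\setminus B$. The nodes of $W$ are isolated in $G_{\overline{T\cup W}}$.

(b) Fix $i\in B$ and put $T=V\setminus A_{\le i}$, $W=A_{<i}\setminus B$, $R=B_{<i}$. On a path from $i$ to $W$ in $G_{\overline T\underline W}$, let $w$ be the first node in $W$ and $j$ the node before it. Arrows out of $W$ have been cut, and no bidirected edge joins $W$ to $T\cup B$ in this graph, so the edge is $j\to w$. Then $j<w<i$, so $j$ is a non-collider in $T\cup R$ and blocks the path. Rule 2 and (a) give

$$Q[B_{\le i}]/Q[B_{<i}]=Q[A_{\le i}]/Q[A_{<i}].$$

Multiply over $i\in B$, and then over $B\in\mathcal C(A)$. The products telescope. □

Let $D$ be the set of ancestors of $Y$ in $G_{V\setminus X}$. No arrow goes from $V\setminus(X\cup D)$ to $D$, so Lemma 1 gives

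$$P_x(y)=\sum_{v_{D\setminus Y}}Q[D]=\sum_{v_{D\setminus Y}}\ \prod_{S\in\mathcal C(D)}Q[S], \tag{2}$$

where the values outside $X\cup D$ are arbitrary.

## 3 Characterizing zID by Hedges

The obstacles to computing the factors in (2) are the hedges of [Shpitser and Pearl, 2006]. We use them in the vertex-set form of [Akbari, Etesami, and Kiyavash, 2022].

**Definition 2** (hedge). *A hedge over $S\in\mathcal C(D)$ is a connected set $F\supsetneq S$ in which every node of $F\setminus S$ has a child in $F$.*

By acyclicity, every node of $F$ is an ancestor of $S$. Since $S$ is a maximal connected subset of $D$, **no hedge is contained in $D$**.

The next lemma adds terms to an unconfounded model. Each term is attached to a connected set and disappears when any node of that set is intervened on.

**Lemma 2** (perturbation). *Let all variables take the values $\pm1$, and let $p_i=p_i(v_i\mid pa_i)$ be positive kernels. Let $F_1,\dots,F_m$ be connected sets with a common node, repetitions allowed. Let $\varphi_k$ be a real function of the variables that have a child in $F_k$. For every small enough $\varepsilon>0$ there is a positive model in which, for all $A\subseteq V$,*

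$$Q[A]=p^A+\varepsilon\sum_{k:\,F_k\subseteq A}v^{F_k}\,\varphi_k\;p^{A\setminus F_k}. \tag{3}$$

*Proof.* Each $\varphi_k$ is a sum of monomials with real coefficients, and each variable in them is a parent of some node of $F_k$. Repeating $F_k$ once for each monomial, we may therefore assume that $\varphi_k=\prod_{i\in F_k}g_{ki}(pa_i)$.

For each $k$, choose a bidirected spanning tree of $F_k$ and put a fair random sign on each of its edges. All signs are independent, also across different trees. The latent variable of an edge is the list of its signs. Let $\sigma_{ki}$ be the product of the signs of the $k$th tree at node $i$, an empty product being $1$. For $B\subseteq F_k$,

$$\mathbb E\prod_{i\in B}\sigma_{ki}=\begin{cases}1&\text{if }B=\emptyset\text{ or }B=F_k,\\0&\text{otherwise,}\end{cases} \tag{4}$$

because the signs that survive in the product are those of the tree edges with exactly one end in $B$. Define

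$$P(v_i\mid pa_i,u)=p_i+v_i\sum_{k:\,i\in F_k}\varepsilon^{1/|F_k|}\,\sigma_{ki}\,g_{ki}(pa_i).$$

This sums to $1$ over $v_i=\pm1$ and is positive for small $\varepsilon$.

Now expand the product in (1). In each term, every node of $A$ selects either $p_i$ or one index $k$. Let $B_k$ be the set of nodes that select $k$. By independence and (4), the term has mean zero unless each $B_k$ is $\emptyset$ or $F_k$. The $B_k$ are disjoint and the $F_k$ share a node, so at most one $B_k$ is then nonempty. The remaining terms are those of (3). □

We now choose one term on $S$ and one on a hedge $F$ so that they cancel.

**Theorem 1.** *Let $F$ be a hedge over $S$. There are two positive binary models that disagree on $P_x(y)$ but agree on $Q[A]$ whenever $F\subseteq A$ or $S\not\subseteq A$.*

*Proof.* For each $j\in D\setminus Y$ choose a child $c(j)\in D$. For $i\in V$ put

$$\chi_i=v_i\prod_{j:\,c(j)=i}v_j,\qquad p_i=\frac12+\frac{\chi_i}4 .$$

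Then $\chi^D=v^Dv^{D\setminus Y}=v^Y$. Let $M_0$ be the model with kernels $p_i$, so that $Q_0[A]=p^A$. Let $M_1$ be the model that Lemma 2 gives for the sets $S$ and $F$ and the functions

$$\varphi_S=v^S\chi^S,\qquad \varphi_F=-\,v^F\chi^S\,p^{F\setminus S}.$$

These functions are admissible. The first is the product of the $v_j$ with $c(j)\in S$. The second is $-\varphi_S\,v^{F\setminus S}p^{F\setminus S}$, which involves in addition only the nodes of $F\setminus S$ and their parents. All of these have a child in $F$. By (3),

$$\boxed{\,Q_1[A]-Q_0[A]=\varepsilon\,\chi^S\,p^{A\setminus S}\,\big(\mathbf 1_{S\subseteq A}-\mathbf 1_{F\subseteq A}\big).\,} \tag{5}$$

This vanishes if $F\subseteq A$ or $S\not\subseteq A$.

For $A=D$ the last factor is $1$. By (2), the means of $v^Y=\chi^D$ under $do(x)$ in the two models differ by

$$\varepsilon\sum_{v_D}\chi^D\chi^S p^{D\setminus S}=\varepsilon\sum_{v_D}\prod_{i\in D\setminus S}\Big(\frac{\chi_i}2+\frac14\Big)=\varepsilon\,2^{|S|-|D\setminus S|}\neq0 .$$

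For the last equality, sum out the variables in decreasing order. Each node of $S$ contributes a factor $2$, and each other node a factor $1/2$. □

The theorem carries over to any prescribed finite ranges. Split each range into two nonempty parts labelled $\pm1$, run the binary mechanisms on the labels, and draw each value uniformly from its part.

The converse is the familiar pruning argument [Tian and Pearl, 2002; Huang and Valtorta, 2006].

**Lemma 3.** *If $A$ contains $S\in\mathcal C(D)$ but contains no hedge over $S$, then $Q[S]$ is obtained from $Q[A]$ by repeated use of Lemma 1.*

*Proof.* Suppose $A\ne S$. As $A$ is not a hedge, either some node of $A\setminus S$ has no child in $A$, or $A$ is not connected. In the first case delete that node, using Lemma 1(a). In the second pass to the C-component containing $S$, using Lemma 1(b). The smaller set satisfies the same hypothesis, so we eventually reach $S$. □

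We can now state the characterization.

**Theorem 2** (main theorem). *Let $X,Y$ be disjoint and let $Z\subseteq V$. The following are equivalent:*

*(i) $P_x(y)$ is zID in $G$.*

*(ii) For every $S\in\mathcal C(D)$, every hedge over $S$ meets $Z\setminus S$.*

*(iii) For every $S\in\mathcal C(D)$, the effect $Q[S]$ is identifiable in $G_{\overline{Z\setminus S}}$.*

*Proof.* If (ii) holds, Lemma 3 computes each $Q[S]$ from the available distribution $Q[V\setminus(Z\setminus S)]$, and (2) gives $P_x(y)$.

If (ii) fails, some hedge $F$ over some $S$ has $F\cap Z\subseteq S$. Every $Z'\subseteq Z$ then misses $F$ or meets $S$. The models of Theorem 1 therefore agree on every $Q[V\setminus Z']$, and (i) fails.

For (iii), note that when $W\cap S=\emptyset$, the hedges over $S$ in $G_{\overline W}$ are the hedges over $S$ in $G$ that miss $W$. Indeed, the nodes of $W$ have lost their bidirected edges, and subgraphs that miss $W$ are unchanged. Now apply the equivalence of (i) and (ii), with no experiments, to the effect of $V\setminus S$ on $S$ in $G_{\overline{Z\setminus S}}$. □

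The same observation locates the error in the printed criterion.

**Corollary 1.** *For disjoint $X,Y,Z$, condition $(\ast)$ holds if and only if every hedge meets $Z\setminus D$. Hence $(\ast)$ is always sufficient for zID, and it is necessary whenever $Z\cap D=\emptyset$ or $D$ is connected.*

*Proof.* The path condition in $(\ast)$ says that $Z'\subseteq Z\setminus D$. For such $Z'$, passing to $G_{\overline{Z'}}$ changes neither $D$ nor $\mathcal C(D)$. By Theorem 2 with no experiments, $P_x(y)$ is identifiable in $G_{\overline{Z'}}$ exactly when every hedge of $G$ meets $Z'$. The best choice is thus $Z'=Z\setminus D$. Finally, $Z\setminus D\subseteq Z\setminus S$, with equality in the two cases named. □

In both diagrams of Fig. 1, the C-components of $D$ are $\{Z\}$ and $\{Y\}$. There is no hedge over $\{Z\}$, since no ancestor of $Z$ shares a bidirected edge with it. In (a), a hedge over $\{Y\}$ must contain $W$, the only bidirected neighbor of $Y$. It must then contain $X$, the only child of $W$, and then $Z$, the only bidirected neighbor of $X$. In (b), the same reasoning forces $X_1$, $Z$ and $X_2$ in turn.

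In each diagram, then, the whole node set is a hedge and is the only one. By Theorem 2 the effect is *zID* but not identifiable, and $(\ast)$ fails because $Z\in D$. In (b), $Z$ lies on a directed path from $X$ to $Y$. This also refutes Corollary 2 of [BP], according to which such surrogates never help.

Several hedges can be cancelled at once. This gives the general identifiability theorem of [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022].

**Corollary 2.** *Let $\mathcal A$ be any family of subsets of $V$. The distributions $Q[A]$, $A\in\mathcal A$, determine $P_x(y)$ in positive models if and only if, for every $S\in\mathcal C(D)$, some $A\in\mathcal A$ contains $S$ but no hedge over $S$.*

*Proof.* Sufficiency follows from Lemma 3 and (2). Suppose the condition fails for $S$, and let $H_1,\dots,H_r$, $r\ge0$, be the hedges over $S$. For $K\subseteq\{1,\dots,r\}$, the set $F_K=S\cup\bigcup_{k\in K}H_k$ is $S$ or a hedge over $S$. Repeat the proof of Theorem 1 with the sets $F_K$ and the functions $\varphi_K=(-1)^{|K|}v^{F_K}\chi^Sp^{F_K\setminus S}$. The last factor of (5) becomes

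$$\sum_K(-1)^{|K|}\,\mathbf 1_{F_K\subseteq A}=\mathbf 1_{S\subseteq A}\prod_{k=1}^r\big(1-\mathbf 1_{H_k\subseteq A}\big).$$

This is $0$ for $A\in\mathcal A$ and $1$ for $A=D$. □

## 4 Complete Algorithms for zID

The proof of Theorem 2 yields the procedure in Fig. 2. It makes at most $n$ reductions for each $S$ and never searches through the subsets of $Z$.

```
for each S in C(D):
    A := V \ (Z \ S)                             [Q[A] is given]
    while A ≠ S:
        if some i in A \ S has no child in A:
            A := A \ {i}                         [Lemma 1(a)]
        else if A is not connected:
            A := C-component of A containing S   [Lemma 1(b)]
        else FAIL
return the right side of (2)
```

Figure 2: Computing $P_x(y)$ from surrogate experiments.

**Theorem 3.** *The procedure of Fig. 2 returns a correct expression when $P_x(y)$ is zID, and fails otherwise.*

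*Proof.* A returned expression is correct by Lemma 1 and (2). At a failure, $A$ is a hedge over $S$ that misses $Z\setminus S$, so Theorem 2 applies. □

The algorithm $\mathbf{ID^z}$ of [BP, Fig. 4] performs these reductions in another order. We need only its action on sets. A call has a node set $A$, treatments $X'$, and outcomes $Y'\subseteq N:=A\setminus X'$. Initially $(A,X',Y')=(V,X,Y)$. The text of [BP] prescribes updating the graph when an experiment is activated, so variables under active experiment (there called $\mathcal I\cup\mathcal J$) are not counted in $A$. The first applicable line below is executed.

1. If $X'=\emptyset$, return.
2. If some nodes are not ancestors of $Y'$ in $G_A$, delete them and recurse.
3. If some nodes of $N$ are not ancestors of $Y'$ in $G_N$, remove them from $N$ and recurse. Those in $Z$ leave $A$, and the others join $X'$.
4. If $N$ is not connected, recurse on each $S\in\mathcal C(N)$ with outcomes $S$, removing the rest of $N$ as in line 3.
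5. If $A$ is connected, fail.
6. If $N\in\mathcal C(A)$, return.
7. Recurse on the C-component of $A$ that contains $N$.

**Theorem 4** (completeness; [BP, Thm. 6]). *For disjoint $X,Y,Z$, the algorithm $\mathbf{ID^z}$ terminates, and it fails only if $P_x(y)$ is not zID.*

*Proof.* Each recursion decreases $|A|+|N|$, and $X'$ never meets $Z$. Let $N^*$ be the set of ancestors of $Y'$ in $G_N$. Initially $N^*=D$. Lines 2, 3 and 7 preserve $N^*$. Past line 3 we have $N=N^*$, so line 4 replaces $N^*$ by one of its C-components.

At a failure, therefore, $N$ is some $S\in\mathcal C(D)$. We have $A\ne S$ by line 1, every node of $A\setminus S$ has a child in $A$ by line 2, and $A$ is connected by line 5. So $A$ is a hedge over $S$, and $A\setminus S=X'$ misses $Z$. Apply Theorem 2. □

**Corollary 3** ([BP, Cor. 3]). *$P_x(y)$ is zID if and only if the do-calculus and the rules of probability reduce it to an expression whose interventions are all on subsets of $Z$.*

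*Proof.* Such a reduction implies *zID* by soundness. Conversely, if the effect is *zID*, the procedure of Fig. 2 succeeds, and each of its steps is derivable by Lemma 1. □

## Conclusion

An effect is z-identifiable exactly when every hedge over a factor $S$ contains a manipulable variable outside $S$. The criterion printed in [BP] asks for such a variable outside the whole of $D$, which is too much. The completeness claims of that paper hold nonetheless.

The necessity proof rests on Eq. (5). Connectivity lets a hedge carry a perturbation, and the requirement that each node outside $S$ have a child in the hedge lets that perturbation cancel the one on $S$. Since the identity covers all interventions at once, ordinary, z- and general identifiability follow from the same construction, already for binary variables with positive distributions.

## References

[Akbari, Etesami, and Kiyavash, 2022] Akbari, S.; Etesami, J.; and Kiyavash, N. Experimental design for causal effect identification. arXiv:2205.02232.

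[Bareinboim and Pearl, 2012] Bareinboim, E., and Pearl, J. Causal inference by surrogate experiments: z-identifiability. In *Proceedings of UAI 2012*. arXiv:1210.4842.

[Evans, 2018] Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics* 46. arXiv:1501.02103.

[Huang and Valtorta, 2006] Huang, Y., and Valtorta, M. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Proceedings of AAAI 2006*, 1149–1156.

[Kivva et al., 2022] Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. Revisiting the general identifiability problem. In *Proceedings of UAI 2022*. arXiv:2206.01081.

[Lee, Correa, and Bareinboim, 2019] Lee, S.; Correa, J. D.; and Bareinboim, E. General identifiability with arbitrary surrogate experiments. In *Proceedings of UAI 2019*, PMLR 115, 389–398. Errata: Technical Report R-46e, Columbia University, 2022.

[Lee and Honavar, 2013] Lee, S., and Honavar, V. Causal transportability of experiments on controllable subsets of variables: z-transportability. In *Proceedings of UAI 2013*. arXiv:1309.6842.

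[Pearl, 1995] Pearl, J. Causal diagrams for empirical research. *Biometrika* 82, 669–688.

[Pearl, 2000] Pearl, J. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

[Shpitser and Pearl, 2006] Shpitser, I., and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI 2006*.

[Tian and Pearl, 2002] Tian, J., and Pearl, J. On the testable implications of causal models with hidden variables. In *Proceedings of UAI 2002*.
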